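# Subsampling the Leverage Score Gradient: Spectral Approximation in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of the leverage scores of $A\in\mathbb R^{n\times d}$ with respect to the logarithms of the row weights is a dense $n\times n$ graph Laplacian $\Lambda(A)$. This matrix determines the gradient in leverage score inversion. We ask whether it can be subsampled as cheaply as $A$ itself. Sampling by leverage scores fails, so we introduce *gradient scores* and prove that they sum to at most $2d$. In time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ we then compute $O(\epsilon^{-2}d\log d)$ reweighted rows that preserve $A^\top\Lambda(A)A$ within $1\pm\epsilon$. For fixed $\epsilon$, the same time suffices to compute a graph with $O(n\log n)$ edges that approximates $\Lambda(A)$ within a factor $2+\epsilon$, and a $(1\pm\epsilon)$-approximation that can be applied in $\widetilde O(n)$ time. No regularization or conditioning assumption is needed. The previous implicit sparsifier takes $n^{1+o(1)}d^{\omega-1}$ time, loses a factor $n^{o(1)}$, and requires a regularizer.

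## 1 Introduction

Leverage scores tell us which rows of a tall matrix must be kept in order to preserve its Gram matrix. They are defined as follows.

**Definition 1.1 (Leverage score).** Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $P(A):=A(A^\top A)^{-1}A^\top$. The leverage scores are $\sigma_i:=P(A)_{i,i}$. We write $\Sigma(A):=\mathrm{diag}(\sigma)$.

The inversion problem of [LSW+24] is to recover $x$ from the leverage scores $\sigma(x)$ of $A_x:=\mathrm{diag}(Ax-b)^{-1}A$. Li, Song, Xu and Yin [LSXY24] study the recovery of $x$ from the gradient of the corresponding loss.

**Definition 1.2 (Leverage score gradient).** Let $\Lambda(A):=\Sigma(A)-P(A)^{\circ2}$. For a target $\sigma^*$, let $L_b(x):=0.5\|\sigma(x)-\sigma^*\|_2^2$. Its gradient is
$$g(x)=-2A_x^\top\Lambda(A_x)(\sigma(x)-\sigma^*).$$

The Newton method of [LSXY24] aims at a cost of $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ per iteration by subsampling a product $A^\top DA$. The sampling results behind that step concern diagonal $D$, whereas the $D$ in question is built from the dense matrices $P$ and $P^{\circ2}$. This raises a question about the most basic such matrix: can $\Lambda$ itself be subsampled? Since $A_x$ and $A$ have the same sparsity, we drop the subscript $x$.

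**Definition 1.3 (Leverage score gradient subsampling problem).** Given $A$, find in time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$:

- a sparse diagonal $W\succeq0$ such that $A^\top\Lambda(W^{1/2}A)A$ spectrally approximates $A^\top\Lambda(A)A$, and
- a sparse graph whose Laplacian spectrally approximates $\Lambda(A)$.

These matrices matter for three reasons. First, at an exact solution, $-2A_x^\top\Lambda(A_x)A_x$ is the Jacobian of the inversion equations $A_x^\top(\sigma(x)-\sigma^*)=0$. Second, $\Lambda$ is the Hessian of Barthe's objective for radial isotropic position [JLT25]. Third, it is the covariance matrix of the determinantal point process with kernel $P$.

Ordinary subsampling does not solve the problem. Let $A$ have rows $(1,0)$, $(0,1)$, $(\gamma,\gamma)$ with $0<\gamma<1$, so that $A^\top\Lambda(A)A\ne0$. The third row has leverage score below $2\gamma^2$, yet deleting it makes $\Lambda$ zero. Nor can we replace $\Lambda$ by a diagonal $D\succeq0$. For $\gamma=1/2$ we have $A\mathbf 1_2=\mathbf 1_3\in\ker\Lambda$, which would force $D=0$.

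**Theorem 1.4 (Informal version of Theorem 9.1).** *Fix $\epsilon\in(0,0.1)$. In time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$, with probability $0.99$, one can compute:*

1. *a diagonal $W\succeq 0$ with $O(\epsilon^{-2}d\log(2d))$ nonzero entries such that $A^\top\Lambda(W^{1/2}A)A\approx_\epsilon A^\top\Lambda(A)A$;*
2. *a Laplacian $L$ with $O(\epsilon^{-2}n\log n)$ edges such that $(1-\epsilon)\Lambda(A)\preceq L\preceq2(1+\epsilon)\Lambda(A)$;*
3. *a matrix $\widetilde\Lambda\approx_\epsilon\Lambda(A)$ that can be multiplied by a vector in $\widetilde O(n)$ time.*

The closest earlier result is due to Jambulapati, Li and Tian [JLT25, Theorem 2]. They sparsify an arbitrary Laplacian from matrix-vector products, and apply this to $\Lambda$. Given a regularization parameter $\Delta>0$, they lose a factor $\alpha=(n\,\mathrm{tr}(\Lambda)/\Delta)^{o(1)}$. For $\Lambda$, the bounds compare as follows.

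| Method | Time | Factor | Matrix approximated |
|---|---|---|---|
| Form $\Lambda$, then sparsify [SS11] | $\widetilde O(n^2d^{\omega-2})$ | $1+\epsilon$ | $\Lambda$ |
| [JLT25] | $\alpha\, nd^{\omega-1}$ | $\alpha$ | $\Lambda+\Delta(I-\frac1n\mathbf 1\mathbf 1^\top)$ |
| This paper (graph) | $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ | $2+\epsilon$ | $\Lambda$ |
| This paper (operator) | $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ | $1+\epsilon$ | $\Lambda$ |

Up to logarithms, our time is the best known for estimating just the $n$ leverage scores. For tall sparse inputs, it is less than the $O(nd^{\omega-1})$ cost of a single product with $\Lambda$ in [JLT25].

**Roadmap.** Section 2 discusses related work, and Section 3 lists standard tools. Section 4 writes the gradient as a regression problem. Section 5 defines gradient scores and bounds their sum. Section 6 subsamples the rows, Section 7 builds the graph, and Section 8 removes the factor two. Section 9 proves the main result, and Section 10 concludes.

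**Notation.** Rows such as $a_i$ and $u_i$ are row vectors. The symbol $\circ$ is the entrywise product, and $M^+$ is the pseudoinverse. We identify quadratic forms with their matrices. We write $F\approx_\epsilon F'$ if $(1-\epsilon)F'\preceq F\preceq(1+\epsilon)F'$. This relation is preserved when both sides are minimized over the same variables. The constant $\omega>2$ is an exponent of matrix multiplication, and $\widetilde O$ hides $\mathrm{poly}\log(n/(\epsilon\delta))$.

## 2 Related Work

**Leverage scores and their derivatives.** Leverage scores can be estimated in input-sparsity time [CW13, CLM+15]. Our recursion adapts the repeated halving and exchangeability argument of [CLM+15]. The matrix $\Lambda$ also occurs in the Hessian of the volumetric barrier [Vai96]. There it is added to a multiple of $\Sigma$, so a diagonal approximation suffices. We must also preserve the arbitrarily small eigenvalues of $\Lambda$.

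**Sums of positive semidefinite matrices.** A sum of positive semidefinite forms in $p$ variables has a sparsifier with $O(p/\epsilon^2)$ terms [dCSHS16]. Our forms have at least $d^2$ variables. Basu, Kothari, Liu and Meka [BKLM25] show that sampling by operator norms can beat the dimension for special families. We use the same principle, with a different bound on the sum of the norms and a fast way to estimate it. A combinatorial counterpart of our bound is that minimally connected matroids of rank $d\ge3$ have at most $2d-2$ elements [Mur74].

**Implicit graph sparsification.** Alman, Chu, Schild and Song [ACSS20] sparsify graphs with weights $|\langle u_i,u_j\rangle|$ in $n^{1+o(1)}\mathrm{poly}(d)$ time. Our graph construction uses four known devices: resistance sampling with random embeddings [SS11], two-step graphs [PS14], neighbor sampling by descending a tree of mass estimates (see [BIK+22]), and the clique sampling of Kyng and Sachdeva [KS16].

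## 3 Preliminary

We count exact real operations, including square roots, comparisons, and Gaussian or uniform samples. We assume that $n\ge2$ and that $A$ has rank $d$ and no zero row. A zero row only contributes a zero row and column to $\Lambda$.

Let $\lambda:=c_0\log(n/\delta)$ for a large constant $c_0$. "With high probability" means with failure probability at most $(\delta/n)^{10}$.

**Fact 3.1 (Matrix Chernoff [Tro12]).** *Let $Y_j$ be independent random positive semidefinite forms on $\mathbb R^p$, and let $F=\sum_j\mathbb E Y_j$. Suppose each $Y_j$ is deterministic or satisfies $Y_j\preceq\beta F$. For $\epsilon\in(0,1)$, we have $\sum_jY_j\approx_\epsilon F$ except with probability $2p\exp(-\epsilon^2/(3\beta))$.*

Deterministic terms are allowed because they can be split into small pieces.

**Fact 3.2 (Gaussian sketching).** *Let $q$ be a positive semidefinite form, let $g_1,\dots,g_r$ be i.i.d. centered Gaussian vectors, and let $\gamma\in(0,1)$. Then $\frac1r\sum_sq(g_s)\approx_\gamma\mathbb E q(g_1)$ except with probability $2\exp(-r\gamma^2/8)$. In particular, with high probability, a Gaussian sketch of dimension $O(\gamma^{-2}\lambda)$ preserves squared norms within $1\pm\gamma$ on $\mathrm{poly}(n\lambda)$ given subspaces of dimension at most two.*

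**Fact 3.3 (Leverage score estimation [CW13, CLM+15]).** *Let $\eta\in(0,1/2]$. In time $\widetilde O(\eta^{-2}(\mathrm{nnz}(A)+d^\omega))$, with high probability, one can compute $R\in\mathbb R^{d\times d}$ with $(AR)^\top AR\approx_\eta I$, and estimates $\widetilde\sigma_i\approx_\eta\sigma_i$ for all $i$.*

**Fact 3.4 (Dense linear algebra [BH74, IMH82]).** *For a positive semidefinite $M\in\mathbb R^{m\times m}$, a basis of $\ker M$ and a factorization $M^+=EE^\top$ can be computed in $O(m^\omega)$ time.*

## 4 The Gradient as a Regression Problem

**Definition 4.1 (Two-step Laplacian).** Let $N:=\Sigma^{-1/2}P^{\circ2}\Sigma^{-1/2}$ and $\Lambda_2:=\Sigma-P^{\circ2}\Sigma^{-1}P^{\circ2}$.

The following lemma is standard. Part 1 also appears in [LSXY24, Appendix B].

**Lemma 4.2.** *We have:*

- **Part 1.** *$\frac{\mathrm d\sigma(x)}{\mathrm dx}=-2\Lambda(A_x)A_x$.*
- **Part 2.** *$\Lambda$ is the Laplacian with edge weights $P_{i,j}^2$. Moreover, $0\preceq N\preceq I$ and $\Lambda\preceq\Lambda_2\preceq2\Lambda$.*

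*Proof.* **Proof of Part 1.** Differentiating $\sigma_i=w_ia_i(A^\top WA)^{-1}a_i^\top$ gives $\partial\sigma/\partial\log w=\Lambda(W^{1/2}A)$. For $w_i=(a_ix-b_i)^{-2}$, we have $\partial\log w/\partial x=-2A_x$.

**Proof of Part 2.** Since $P^2=P$, we have $\sum_jP_{i,j}^2=\sigma_i$. Hence $\Lambda$ is the stated Laplacian, and $N\preceq I$. The Schur product theorem gives $N\succeq0$. Finally, $1-t\le1-t^2\le2(1-t)$ on $[0,1]$. ∎

**Definition 4.3.** Let $U$ have rank $d$ and nonzero rows $u_i\in\mathbb R^{1\times d}$. For $H=\mathrm{diag}(h)$, $Q=I-P(U)$ and $X\in\mathbb R^{d\times d}$, define
$$X_U(h):=(U^\top U)^{-1}U^\top HU,\qquad M_U:=Q\circ UU^\top,\qquad \Phi_U(X):=\sum_i\min_{t\in\mathbb R}\|u_iX-tu_i\|_2^2 .$$

For an invertible $R$, replacing $U$ by $UR$ does not change $P$, $\Lambda$ or $\Lambda_2$. We also have
$$(u_iR)(R^{-1}XR)-t(u_iR)=(u_iX-tu_i)R,\qquad X_{UR}(h)=R^{-1}X_U(h)R. \tag{1}$$
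So a change of basis multiplies each squared residual by a factor between the extreme eigenvalues of $R^\top R$.

**Lemma 4.4.** *In the setting of Definition 4.3, we have:*

- **Part 1.** *$HU-UX_U(h)=QHU$, and $\|UX-HU\|_F^2=h^\top M_Uh+\|U(X-X_U(h))\|_F^2$.*
- **Part 2.** *$\Phi_U(X)=\min_y\{y^\top M_Uy+\|U(X-X_U(y))\|_F^2\}$.*
- **Part 3.** *If $U^\top U\approx_\eta I$, then $M_U\approx_\eta\Lambda(U)$ and $h^\top M_Uh+\Phi_U(X_U(h))\approx_\eta h^\top\Lambda_2(U)h$.*

*Proof.* **Proof of Part 1.** Project $HU$ onto the column space of $U$. The claim follows from the Pythagorean theorem and $\|QHU\|_F^2=\mathrm{tr}(HQHUU^\top)=h^\top M_Uh$.

**Proof of Part 2.** Minimize Part 1 over $h$.

**Proof of Part 3.** By Eq. (1), it suffices to prove equality when $U^\top U=I$. In that case $M_U=(I-P)\circ P=\Lambda$. For $X=U^\top HU$,
$$\Phi_U(X)=\|X\|_F^2-\sum_i\frac{(u_iXu_i^\top)^2}{\sigma_i}=h^\top P^{\circ2}h-h^\top P^{\circ2}\Sigma^{-1}P^{\circ2}h,$$
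where the first step minimizes over each $t$, and the second uses $u_iXu_i^\top=(P^{\circ2}h)_i$. Adding $h^\top\Lambda h$ gives $h^\top\Lambda_2h$. ∎

## 5 The Sum of Gradient Scores is Linear

We treat two models together. The tied model restricts $h$ to a given subspace and yields the row sample. The free model leaves $h$ unrestricted and yields the graph.

**Definition 5.1 (Two models).** Fix nonzero rows $u_1,\dots,u_n\in\mathbb R^{1\times d}$.

- *Tied model.* We are given $V\in\mathbb R^{n\times k}$ with rows $v_i$, where $k\le n$. The variable is $\xi=(X,\theta)$ with $\theta\in\mathbb R^k$. Set $f_i(\xi):=\|u_iX-(v_i\theta)u_i\|_2^2$ and $K:=d+k$.
- *Free model.* The variable is $\xi=X$. Set $f_i(\xi):=\min_t\|u_iX-tu_i\|_2^2$ and $K:=2d-1$.

A *weighted set* $S\subseteq[n]$ carries weights $w_j>0$, which equal $1$ unless specified. Let $U_S$ have rows $\sqrt{w_j}u_j$ for $j\in S$. Put $G_S:=U_S^\top U_S$ and $F_S:=\sum_{j\in S}w_jf_j$. We call $S$ *spanning* if $G_S$ is invertible. A weighted set $C$ is an *$\eta$-coreset* of $S$ if $F_C\approx_\eta F_S$ and $G_C\approx_\eta G_S$.

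For a spanning $S$, define a linear map $\xi_S$ and a form $M_S$ as follows, where $V_S$ consists of the unscaled rows $v_j$ for $j\in S$:
$$\begin{aligned}
\text{tied: }&\ \theta\in\mathbb R^k,&\xi_S(\theta)&:=(X_{U_S}(V_S\theta),\theta),&M_S&:=V_S^\top M_{U_S}V_S;\\
\text{free: }&\ \theta\in\mathbb R^S,&\xi_S(\theta)&:=X_{U_S}(\theta),&M_S&:=M_{U_S}.
\end{aligned}$$
Write $\xi+Y$ for the result of adding $Y$ to the matrix part of $\xi$. Part 1 of Lemma 4.4 and the triangle inequality give
$$F_S(\xi_S(\theta))\le\theta^\top M_S\theta,\qquad f_i(\xi+Y)^{1/2}\le f_i(\xi)^{1/2}+\|u_iY\|_2. \tag{2}$$
The same part shows that every $\xi$ has a decomposition, linear in $\xi$, with
$$\xi=\xi_S(\theta)+Y,\qquad F_S(\xi)=\theta^\top M_S\theta+\|U_SY\|_F^2. \tag{3}$$
In the free model, take $\theta_j=u_jXu_j^\top/\|u_j\|_2^2$, which is the minimizing $t$ in $f_j$.

**Definition 5.2 (Gradient score).** Let $S$ be spanning, and let $i\in[n]$, not necessarily in $S$. Put $q_i^S(\theta):=f_i(\xi_S(\theta))$ and
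$$\ell_i^S:=u_iG_S^{-1}u_i^\top,\qquad\rho_i^S:=\mathrm{tr}(M_S^+q_i^S),\qquad\tau_i^S:=\ell_i^S+\rho_i^S.$$
If $q_i^S$ does not vanish on $\ker M_S$, we instead set $\rho_i^S:=\infty$.

A finite $\rho_i^S$ is the sum of $q_i^S$ over any $M_S$-orthonormal basis modulo $\ker M_S$. It also equals $\mathbb E q_i^S(\theta)$ for $\theta\sim\mathcal N(0,M_S^+)$.

**Lemma 5.3.** *If $S$ is spanning, then in both models we have:*

- **Part 1.** *If $\tau_i^S<\infty$, then $f_i\preceq\tau_i^SF_S$ and $u_i^\top u_i\preceq\tau_i^SG_S$.*
- **Part 2.** *$\sum_{j\in S}w_j\tau_j^S\le K$.*
- **Part 3.** *If $S$ has unit weights and $i\notin S$, then $\min\{1,\tau_i^S\}\le2\tau_i^{S\cup\{i\}}$.*

*Proof.* **Proof of Part 1.** Cauchy–Schwarz gives $u_i^\top u_i\preceq\ell_i^SG_S$. Decomposing $\xi$ by Eq. (3), we get
$$f_i(\xi)^{1/2}\le(\rho_i^S\,\theta^\top M_S\theta)^{1/2}+(\ell_i^S)^{1/2}\|U_SY\|_F\le(\tau_i^SF_S(\xi))^{1/2},$$
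where the first step uses Eq. (2) and $q_i^S\preceq\rho_i^SM_S$, and the second is Cauchy–Schwarz.

**Proof of Part 2.** Absorb the weights into the rows, and write $U=U_S$. Then $\sum_j\ell_j^S=d$. By Eq. (2), $\sum_jq_j^S\preceq M_S$, so each $\rho_j^S$ is finite. In the tied model, this gives $\sum_j\rho_j^S\le\mathrm{rank}(M_S)\le k$.

In the free model, consider the space $\mathcal T:=\{Q\,\mathrm{diag}(h)U:h\in\mathbb R^S\}$ with the Frobenius inner product. The map $h\mapsto\Xi=Q\,\mathrm{diag}(h)U$ carries $M_S$ to the squared norm. It sends $\mathbf 1$ to zero, so $\dim\mathcal T\le|S|-1$.

Let $E_j:=e_ju_j/\|u_j\|_2$. By Part 1 of Lemma 4.4, $q_j^S(h)$ is the squared norm of the component of $\Xi_{j,*}$ orthogonal to $u_j$. Therefore
$$\sum_jq_j^S(h)=\|\Xi\|_F^2-\sum_j\langle\Xi,E_j\rangle^2 .$$
We have $QE_j\in\mathcal T$, by taking $h=e_j/\|u_j\|_2$, and $(I-Q)E_j\perp\mathcal T$. So the projection of $E_j$ onto $\mathcal T$ is $QE_j$, whose squared norm is $Q_{j,j}$. Summing the last display over an orthonormal basis of $\mathcal T$ gives
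$$\sum_j\rho_j^S=\dim\mathcal T-\mathrm{tr}(Q)\le(|S|-1)-(|S|-d)=d-1.$$

**Proof of Part 3.** Let $S'=S\cup\{i\}$, and abbreviate $\ell_i^S,\rho_i^S,q_i^S$ to $\ell,\rho,q$. The Sherman–Morrison formula gives $\ell_i^{S'}=\ell/(1+\ell)$.

Fix $h\in\mathbb R^S$ and a value $t$ for coordinate $i$, and let $z:=tu_i-u_iX_{U_S}(h)$. The regression on $S'$ is
$$h^\top M_{U_S}h+\min_Y\{\|U_SY\|_F^2+\|u_iY-z\|_2^2\}.$$
The minimizer is $Y=G_S^{-1}u_i^\top z/(1+\ell)$. The minimum is $\|z\|_2^2/(1+\ell)$, and the new residual in row $i$ is $z/(1+\ell)$. In the tied model $\|z\|_2^2=q(\theta)$, so
$$M_{S'}=M_S+\frac q{1+\ell},\qquad q_i^{S'}=\frac q{(1+\ell)^2}. \tag{4}$$

In the free model, write $z=z_\perp+t'u_i$ with $z_\perp\perp u_i$. Then $\|z_\perp\|_2^2=q(h)$, and $(h,t)\mapsto(h,t')$ is invertible. In these coordinates Eq. (4) still holds, except that $M_{S'}$ has the extra term $\|u_i\|_2^2t'^2/(1+\ell)$. Since $t'$ occurs nowhere else, this term does not affect $\rho_i^{S'}$.

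Diagonalize the positive semidefinite forms $q$ and $M_S$ simultaneously, and discard coordinates where both vanish. Let $\nu_a\in[0,\infty]$ be the ratios of their diagonal entries, so that $\rho=\sum_a\nu_a$. Reading $\infty/\infty$ as $1$, we have
$$\tau_i^{S'}=\frac\ell{1+\ell}+\frac1{1+\ell}\sum_a\frac{\nu_a}{1+\ell+\nu_a}\ge\frac\ell{1+\ell}+\frac1{1+\ell}\cdot\frac\rho{1+\ell+\rho}=\frac{\tau_i^S}{1+\tau_i^S},$$
where the first step is Eq. (4), and the second uses subadditivity of $\nu\mapsto\nu/(1+\ell+\nu)$. The right side is at least $\frac12\min\{1,\tau_i^S\}$. ∎

## 6 Row Subsampling

Let $\mathcal C:=\mathrm{nnz}(A)+\mathrm{nnz}(V)+K^\omega$, omitting $\mathrm{nnz}(V)$ in the free model.

**Lemma 6.1 (Informal version of Lemma A.3).** *Let $U=AR$ with $U^\top U\approx_{1/2}I$. In time $\widetilde O(\mathcal C)$, one can compute numbers $\overline\tau_i$ of sum $O(K)$ such that $f_i\preceq\overline\tau_iF_{[n]}$ and $u_i^\top u_i\preceq\overline\tau_iG_{[n]}$.*

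The proof is in Appendix A. It halves the rows repeatedly and scores each level against a coreset of the next. Unlike leverage scores, gradient scores are not obviously stable when a set is replaced by its coreset. Lemma A.2 shows that their truncated sum is stable, which is enough.

**Lemma 6.2.** *Let $\eta,\delta\in(0,0.1)$, and define the forms $f_i$ from an orthonormal basis $U_0$ of the column space of $A$. In time $\widetilde O(\mathcal C)$, with probability $1-\delta$, one can find an $\eta$-coreset of $[n]$ of size $O(\eta^{-2}K\log(K/\delta))$.*

*Proof.* Obtain $U=AR$ from Fact 3.3, and apply Lemma A.3. The change of basis from $U$ to $U_0$ has squared condition number at most $3$. By Eq. (1), the bounds of Lemma A.3 hold for $U_0$ with $3\overline\tau_i$ in place of $\overline\tau_i$. We never compute $U_0$.

Keep each row independently with probability $p_i=\min\{1,c\eta^{-2}\overline\tau_i\log(K/\delta)\}$ and weight $1/p_i$, where $c$ is a large constant. The forms have at most $K^2$ variables, so Fact 3.1 gives both coreset conditions. A scalar Chernoff bound gives the size. ∎

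## 7 Graph Sparsification

**Definition 7.1 ($\eta$-core).** An $\eta$-core is a weighted set $C$ together with a matrix $R$ such that $U:=AR$ and $B:=U_C$ satisfy
$$B^\top B=I,\qquad U^\top U\approx_\eta I,\qquad\Phi_U\approx_\eta\Phi_B .$$
With $\Omega:=UB^\top\in\mathbb R^{n\times C}$, its bipartite graph has the Laplacian form
$$\mathcal E(h,y):=\sum_{i\in[n]}\sum_{c\in C}\Omega_{i,c}^2(h_i-y_c)^2 .$$

To obtain an $\eta$-core, apply Lemma 6.2 in the free model with accuracy $\eta/10$. Let $W$ be the diagonal matrix of weights, and choose $R$ with $RR^\top=(A^\top WA)^{-1}$. Then $B^\top B=I$. Also $U=U_0R'$, where $R'R'^\top=(U_0^\top WU_0)^{-1}$ has eigenvalues between $(1+\eta/10)^{-1}$ and $(1-\eta/10)^{-1}$. This and Eq. (1) give the other two conditions.

**Lemma 7.2.** *For an $\eta$-core with $\eta\le0.1$, we have:*

- **Part 1.** *$\min_y\mathcal E(h,y)\approx_{O(\eta)}h^\top\Lambda_2(A)h$.*
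- **Part 2.** *$\frac12y^\top\Lambda(B)y\le\min_h\mathcal E(h,y)\le3y^\top\Lambda(B)y$.*

*Proof.* We have $\mathcal E(h,y)=\|H\Omega-\Omega\,\mathrm{diag}(y)\|_F^2$. Multiplying on the right by the complementary projections $BB^\top$ and $I-BB^\top$ gives
$$\begin{aligned}
\mathcal E(h,y)&=\|HU-UX_B(y)\|_F^2+\|UB^\top\mathrm{diag}(y)(I-BB^\top)\|_F^2\\
&\approx_\eta\|HU-UX_B(y)\|_F^2+y^\top\Lambda(B)y,
\end{aligned}\tag{5}$$
where the second step uses $U^\top U\approx_\eta I$ and $M_B=\Lambda(B)$.

**Proof of Part 1.** We have
$$\begin{aligned}
\min_y\mathcal E(h,y)&\approx_{O(\eta)}h^\top M_Uh+\min_y\{\|X_U(h)-X_B(y)\|_F^2+y^\top\Lambda(B)y\}\\
&=h^\top M_Uh+\Phi_B(X_U(h))\\
&\approx_{O(\eta)}h^\top\Lambda_2(A)h.
\end{aligned}$$
The first step uses Eq. (5), Part 1 of Lemma 4.4, and $U^\top U\approx_\eta I$. The second is Part 2 of Lemma 4.4 for $B$. The third uses $\Phi_U\approx_\eta\Phi_B$ and Part 3 of Lemma 4.4.

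**Proof of Part 2.** By Eq. (5), $\min_h\mathcal E(h,y)\approx_\eta\Phi_U(X_B(y))+y^\top\Lambda(B)y$. Moreover, Part 2 of Lemma 4.4 gives
$$0\le\Phi_U(X_B(y))\le(1+\eta)\Phi_B(X_B(y))\le(1+\eta)y^\top\Lambda(B)y. \qquad ∎$$

The bipartite graph has too many edges to write down. However, Part 2 reduces its effective resistances to those of the small graph $\Lambda(B)$, and this lets us sample its edges.

**Lemma 7.3 (Informal version of Lemma B.2).** *From an $\eta$-core of size $m$, one can compute a Laplacian $L\approx_{O(\eta)}\Lambda_2(A)$ with $O(\eta^{-2}n\lambda)$ edges, in time $\widetilde O(\eta^{-2}(\mathrm{nnz}(A)+md)+m^\omega)$.*

## 8 Removing the Factor Two

On $[0,1]$ we have $1-\sqrt{1-t}=\sum_{j\ge1}\kappa_jt^j$, where $0<\kappa_j=\binom{2j}{j}/((2j-1)4^j)\le j^{-3/2}$.

**Lemma 8.1.** *Let $\eta\le0.1$, $L\approx_\eta\Lambda_2$ and $\widetilde\Sigma^{-1}\approx_\eta\Sigma^{-1}$. Then*
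$$\widetilde\Lambda:=\sum_{1\le j\le1/\eta}\kappa_jL(\widetilde\Sigma^{-1}L)^{j-1}\approx_{34\sqrt\eta}\Lambda .$$

*Proof.* Since $N\succeq0$, we have $I-N=\sum_j\kappa_j(I-N^2)^j$. Equivalently, $\Lambda=\sum_j\kappa_j\Lambda_2(\Sigma^{-1}\Lambda_2)^{j-1}$.

Work on the common range of $L$, $\Lambda$ and $\Lambda_2$. Write
$$L=\Lambda_2^{1/2}\Theta\Lambda_2^{1/2},\qquad\Gamma=\Lambda_2^{1/2}\Sigma^{-1}\Lambda_2^{1/2},\qquad\widetilde\Gamma=\Lambda_2^{1/2}\widetilde\Sigma^{-1}\Lambda_2^{1/2}.$$
Then $\|\Theta-I\|\le\eta$, $\|\Gamma\|\le1$ and $\|\widetilde\Gamma-\Gamma\|\le\eta$. For $j\le1/\eta$, expanding the product gives
$$\|\Theta(\widetilde\Gamma\Theta)^{j-1}-\Gamma^{j-1}\|\le(1+\eta)^{2j-1}-1\le7j\eta .$$
Therefore
$$\|\Lambda_2^{-1/2}(\widetilde\Lambda-\Lambda)\Lambda_2^{-1/2}\|\le7\eta\sum_{j\le1/\eta}j^{-1/2}+\sum_{j>1/\eta}j^{-3/2}\le17\sqrt\eta .$$
The lemma follows from $\Lambda_2\preceq2\Lambda$. ∎

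## 9 Main Result

**Algorithm 1: SubsampleGradient$(A,\epsilon,\delta)$**

1. Set $\eta$ to a small constant multiple of $\epsilon$.
2. Compute the numbers $\overline\tau_i$ in the free model (Algorithm 2).
3. Sample rows and normalize them to obtain an $\eta$-core (Lemma 6.2 and Definition 7.1).
4. Sample edges between the rows and the core (Lemma B.1).
5. Eliminate the core vertices by clique sampling, and return the Laplacian $L$ (Lemma B.2).

**Theorem 9.1 (Main result).** *Let $\epsilon,\delta\in(0,0.1)$, and let $A\in\mathbb R^{n\times d}$ have rank $d$ and no zero row. There are randomized algorithms that achieve each of the following with probability at least $1-\delta$.*

- **Part 1 (Rows).** *Given $V\in\mathbb R^{n\times k}$ with $k\le n$, in time $\widetilde O(\mathrm{nnz}(A)+\mathrm{nnz}(V)+(d+k)^\omega)$, compute a diagonal $W\succeq0$ with $O(\epsilon^{-2}(d+k)\log((d+k)/\delta))$ nonzero entries such that*
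$$A^\top WA\approx_\epsilon A^\top A,\qquad V^\top\Lambda(W^{1/2}A)V\approx_\epsilon V^\top\Lambda(A)V .$$
- **Part 2 (Graph).** *In time $\widetilde O(\epsilon^{-2}\mathrm{nnz}(A)+(d/\epsilon^2)^\omega)$, compute a graph Laplacian $L\approx_\epsilon\Lambda_2(A)$ with $O(\epsilon^{-2}n\log(n/\delta))$ edges. In particular,*
$$(1-\epsilon)\Lambda(A)\preceq L\preceq2(1+\epsilon)\Lambda(A).$$
- **Part 3 (Operator).** *In time $\widetilde O(\epsilon^{-4}\mathrm{nnz}(A)+(d/\epsilon^4)^\omega)$, compute a representation of size $\widetilde O(\epsilon^{-4}n)$ of a matrix $\widetilde\Lambda\approx_\epsilon\Lambda(A)$. It supports matrix-vector products in time $\widetilde O(\epsilon^{-6}n)$.*

*Proof.* We run each subroutine with failure probability a small constant multiple of $\delta$.

**Proof of Part 1.** Apply Lemma 6.2 in the tied model with $\eta=\epsilon/3$, and let $W$ hold the weights of the coreset $C$. The condition $G_C\approx_\eta I$ says that $A^\top WA\approx_\eta A^\top A$. Minimizing $F_C\approx_\eta F_{[n]}$ over $X$ gives $M_C\approx_\eta V^\top\Lambda(A)V$, by Part 1 of Lemma 4.4. Part 3 of that lemma gives $M_C\approx_\eta V^\top\Lambda(W^{1/2}A)V$. Combining the two proves the claim.

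**Proof of Part 2.** Run Algorithm 1. Steps 2 and 3 produce a core of size $m=\widetilde O(d/\epsilon^2)$ in time $\widetilde O(\mathrm{nnz}(A)+m^\omega)$. Lemma B.2 gives the approximation, the number of edges, and the remaining time. The comparison with $\Lambda$ is Part 2 of Lemma 4.2.

**Proof of Part 3.** Let $\eta=(\epsilon/34)^2$. Obtain $L$ from Part 2 with accuracy $\eta$, and $\widetilde\Sigma$ from Fact 3.3 with accuracy $\eta/2$. Now apply Lemma 8.1. A product with $\widetilde\Lambda$ takes at most $1/\eta$ products with $L$. ∎

Applying Part 3 to $A_x$ approximates the leverage score gradient for all residuals $p=\sigma(x)-\sigma^*$ at once. Indeed, $\widetilde g:=-2A_x^\top\widetilde\Lambda p$ satisfies, for every $p$ and every direction $v\in\mathbb R^d$,
$$|\langle\widetilde g-g(x),v\rangle|\le2\epsilon\,\|A_xv\|_{\Lambda(A_x)}\|p\|_{\Lambda(A_x)} .$$

## 10 Conclusion

The Laplacian that determines the leverage score gradient can be spectrally approximated in the time needed to estimate the leverage scores, up to logarithmic factors. The reason is Lemma 5.3: the underlying regression has at least $d^2$ unknowns, but its rows have total importance $O(d)$.

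The result has three limits. First, our explicit graph has factor $2+\epsilon$, and we reach $1+\epsilon$ only with an operator. Second, we count exact real operations and do not bound bit complexity. Third, approximating $\Lambda$ does not approximate $\Lambda^2$. The Hessian of $L_b$ at an exact solution is $4A_x^\top\Lambda(A_x)^2A_x$, so our theorem does not establish the iteration cost stated in [LSXY24]. We leave open whether that Hessian can be approximated in input-sparsity time.

## Appendix

**Roadmap.** Appendix A computes the sampling probabilities. Appendix B samples the graph.

## A Computing Gradient Scores

In this section $U=AR$, where $R$ is given and $U$ is not formed.

**Lemma A.1 (Estimation).** *Let $S$ be a weighted spanning set. In time $\widetilde O(\mathcal C+|S|^\omega)$, with high probability, one can compute $t_i\in(0,\infty]$ with $\tau_i^S\le t_i\le9\tau_i^S$ for all $i\in[n]$.*

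*Proof.* Form $U_S$, $G_S$ and $M_S$, and apply Fact 3.4 to $G_S$ and $M_S$. A Gaussian sketch of a factor of $G_S^{-1}$ estimates all $\ell_i^S$ within $1\pm\frac12$.

For a given $\theta$, compute the matrix part $X$ of $\xi_S(\theta)$, and draw a Gaussian sketch $\Pi$ with $O(\lambda)$ columns. The vectors $u_iX\Pi=a_i(RX\Pi)$ and $u_i\Pi=a_i(R\Pi)$, and the scalars $v_i\theta$, take $\widetilde O(\mathcal C)$ time in total. By Fact 3.2, $\Pi$ preserves squared norms on every $\mathrm{span}\{u_i,u_iX\}$. This gives every $q_i^S(\theta)$ within $1\pm\frac12$. In the free model, we minimize over $t$ inside the sketch.

Apply this procedure to one nondegenerate Gaussian vector of $\ker M_S$. Almost surely, $q_i^S$ is nonzero at that vector exactly when $\rho_i^S=\infty$. Then apply it to $O(\lambda)$ samples from $\mathcal N(0,M_S^+)$ and average. By Fact 3.2, each finite $\rho_i^S$ receives an estimate in $[\frac14\rho_i^S,\frac94\rho_i^S]$. Add the estimate of $\ell_i^S$ and multiply by four. ∎

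**Lemma A.2 (Scoring against a coreset).** *Suppose that:*

- *$S\subseteq T$ are spanning sets with unit weights, and $G_T\preceq4G_S$;*
- *$C$ is a $\frac12$-coreset of $S$.*

*Then we have:*

- **Part 1.** *If $\tau_i^C<\infty$, then $f_i\preceq1.5\tau_i^CF_T$ and $u_i^\top u_i\preceq1.5\tau_i^CG_T$.*
- **Part 2.** *$\sum_{i\in T}\min\{1,\tau_i^C\}\le4\sum_{i\in T}\min\{1,\tau_i^S\}+16K$.*

*Proof.* **Proof of Part 1.** Combine Part 1 of Lemma 5.3 with $F_C\preceq1.5F_T$ and $G_C\preceq1.5G_T$.

**Proof of Part 2.** First, $\ell_i^C\le2\ell_i^S$. For a standard Gaussian vector $g$, let $\xi(g):=\xi_C((M_C^+)^{1/2}g)$. Since $F_S\preceq2F_C$, Eq. (2) and Part 2 of Lemma 5.3 give
$$F_S(\xi(g))\le2\|g\|_2^2,\qquad\mathbb E F_S(\xi(g))\le2\sum_{j\in C}w_j\rho_j^C\le2K .$$
Decompose $\xi(g)=\xi_S(\theta(g))+Y(g)$ by Eq. (3). Then
$$\theta(g)^\top M_S\theta(g)\le2\|g\|_2^2,\qquad\mathbb E\|U_SY(g)\|_F^2\le2K. \tag{6}$$
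The map $\theta(\cdot)$ is linear, so $M_S^{1/2}\theta(g)$ has covariance at most $2I$.

Fix $i$ with $\tau_i^S<\infty$. The covariance bound gives $\mathbb E q_i^S(\theta(g))\le2\rho_i^S$. Also $f_i\preceq\tau_i^SF_S\preceq2\tau_i^SF_C$, so $q_i^C$ vanishes on $\ker M_C$ by Eq. (2). Hence
$$\rho_i^C=\mathbb E f_i(\xi(g))\le2\,\mathbb E q_i^S(\theta(g))+2\,\mathbb E\|u_iY(g)\|_2^2\le4\rho_i^S+2\,\mathbb E\|u_iY(g)\|_2^2 .$$
It follows that
$$\min\{1,\tau_i^C\}\le4\min\{1,\tau_i^S\}+2\,\mathbb E\|u_iY(g)\|_2^2,$$
and this also holds trivially when $\tau_i^S=\infty$. By $G_T\preceq4G_S$ and Eq. (6), the last terms sum over $T$ to at most $8\,\mathbb E\|U_SY(g)\|_F^2\le16K$. ∎

**Algorithm 2: GradientScores (one trial)**

1. Set $T_0=[n]$ and $J=\lceil\log_{3/2}n\rceil$.
2. For $j=0,\dots,J-1$:
   - Estimate the leverage scores of the rows in $T_j$, relative to $T_j$, within $1\pm\frac12$.
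   - Let $T_j^{\rm big}$ contain the rows whose estimate is at least $1/\lambda$.
   - Form $T_{j+1}$ by keeping $T_j^{\rm big}$ and each other row of $T_j$ independently with probability $\frac12$.
3. Set $C_J=T_J$. For $j=J-1,\dots,0$:
   - Compute the estimates $t_i$ of $\tau_i^{C_{j+1}}$ by Lemma A.1.
   - Form $C_j$ by keeping each $i\in T_j$ independently with probability $p_i=\min\{1,\lambda t_i\}$ and weight $1/p_i$.
4. Compute the estimates $t_i$ of $\tau_i^{C_0}$, and return $\overline\tau_i=\min\{1,1.5t_i\}$.

A trial is abandoned if it meets a singular Gram matrix, if a subroutine exceeds its time bound, or if some $|C_j|>c_1\lambda JK$, where $c_1$ is a large constant. We run $O(\log(1/\delta))$ trials and use the first that finishes.

**Lemma A.3 (Formal version of Lemma 6.1).** *Algorithm 2 takes $\widetilde O(\mathcal C)$ time. With probability at least $1-\delta$, its output satisfies $\sum_i\overline\tau_i\le270K$ and, for all $i$,*
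$$f_i\preceq\overline\tau_iF_{[n]},\qquad u_i^\top u_i\preceq\overline\tau_iG_{[n]} .$$

*Proof.* **Proof of running time.** This follows from Fact 3.3, Lemma A.1, and the cap on $|C_j|$.

**Proof of correctness.** The following statements hold with high probability at each level, given the preceding ones. A union bound covers all levels and trials.

Rows outside $T_j^{\rm big}$ have leverage score at most $2/\lambda$. Give them weight two when they are kept. Fact 3.1 then shows $2G_{T_{j+1}}\succeq\frac12G_{T_j}$. Thus every $T_j$ is spanning, and $G_{T_j}\preceq4G_{T_{j+1}}$.

By downward induction, Part 1 of Lemma A.2 and Fact 3.1 show that $C_j$ is a $\frac12$-coreset of $T_j$.

Finally, apply Lemma A.2 with $S=T=[n]$ and $C=C_0$. Part 1 gives the two inequalities, which are trivial when $\overline\tau_i=1$. Part 2 and Lemma 5.3 give $\sum_i\overline\tau_i\le13.5(4K+16K)=270K$.

**Proof that a trial finishes with probability at least $1/2$.** Let $\chi_j:=\sum_{i\in T_j}\min\{1,\tau_i^{T_{j+1}}\}$ if $T_{j+1}$ is defined and spanning, and let $\chi_j:=0$ otherwise. Condition on $T_j$ and $T_j^{\rm big}$, and write $S=T_{j+1}$. Then
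$$\begin{aligned}
\mathbb E\Big[\mathbf 1_{S\text{ spans}}\sum_{i\in T_j\setminus S}\min\{1,\tau_i^S\}\Big]
&\le2\,\mathbb E\Big[\sum_{i\in T_j\setminus S}\mathbf 1_{S\cup\{i\}\text{ spans}}\,\tau_i^{S\cup\{i\}}\Big]\\
&=2\,\mathbb E\Big[\mathbf 1_{S\text{ spans}}\sum_{i\in S\setminus T_j^{\rm big}}\tau_i^S\Big]\le2K,
\end{aligned}$$
where the first step is Part 3 of Lemma 5.3, the second holds because $S$ and $S\cup\{i\}$ are equally likely, and the third is Part 2 of Lemma 5.3. The rows of $S$ contribute at most $K$ more, so $\mathbb E\chi_j\le3K$. By Markov's inequality, $\sum_j\chi_j\le12JK$ with probability at least $3/4$.

With high probability, scalar Chernoff bounds, the bound $|T_j^{\rm big}|\le1.5\lambda d$, and Part 2 of Lemma A.2 give
$$|T_{j+1}|\le\tfrac23|T_j|+O(\lambda d),\qquad|C_j|\le2\sum_{i\in T_j}p_i+\lambda\le18\lambda(4\chi_j+16K)+\lambda .$$
The first bound implies $|C_J|=O(\lambda d)$. Hence, with probability at least $1/2$, all the sets $C_j$ respect the cap and the trial finishes. ∎

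## B Sampling the Graph

Fix an $\eta$-core with $\eta\le0.1$ and $m=|C|\le n$. Let $\beta:=\eta^2/\lambda$.

**Lemma B.1 (Bipartite sampling).** *In time $\widetilde O(\eta^{-2}(\mathrm{nnz}(A)+md)+m^\omega)$, with high probability, one can compute a bipartite multigraph with $O(n/\beta)$ edges and Laplacian form $\widetilde{\mathcal E}\approx_\eta\mathcal E$. Each of its edges $(i,c)$, of weight $\alpha$, satisfies $\alpha(h_i-y_c)^2\le2\beta\,\widetilde{\mathcal E}(h,y)$ for all $h,y$.*

*Proof.* **Bounding the resistances.** Let $\Delta_i:=\sum_c\Omega_{i,c}^2=\|u_i\|_2^2>0$ and $\pi_{i,c}:=\Omega_{i,c}^2/\Delta_i$. Then
$$\mathcal E(h,y)=\sum_i\Delta_i(h_i-\langle\pi_i,y\rangle)^2+\sum_{i,c}\Omega_{i,c}^2(y_c-\langle\pi_i,y\rangle)^2 .$$
The second sum is $\min_h\mathcal E(h,y)$. By Part 2 of Lemma 7.2, it lies between $\frac12y^\top\Lambda(B)y$ and $3y^\top\Lambda(B)y$. In particular, $e_c-\pi_i\perp\ker\Lambda(B)$ whenever $\Omega_{i,c}\ne0$.

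For such an edge, let $\mathrm{Res}_{i,c}$ be the least number with $(h_i-y_c)^2\le\mathrm{Res}_{i,c}\,\mathcal E(h,y)$ for all $h,y$. Cauchy–Schwarz gives
$$\mathrm{Res}_{i,c}\le\Delta_i^{-1}+2(e_c-\pi_i)^\top\Lambda(B)^+(e_c-\pi_i).$$

Using Fact 3.4, draw $Z\in\mathbb R^{C\times r}$ with $r=O(\lambda)$ independent columns from $\mathcal N(0,\Lambda(B)^+/r)$. Let $z_c$ be its rows, and let $\overline z_i:=\sum_c\pi_{i,c}z_c$. By Fact 3.2,
$$\mathrm{Res}_{i,c}\le\Delta_i^{-1}+4\|z_c-\overline z_i\|_2^2,\qquad\sum_{i,c}\Omega_{i,c}^2\|z_c-\overline z_i\|_2^2\le3\,\mathrm{tr}(Z^\top\Lambda(B)Z)\le6m. \tag{7}$$
The vectors $\overline z_i$ appear only in the analysis.

**Building the tree.** Compute the columns $\psi_c$ of $RB^\top$, so that $\Omega_{i,c}=a_i\psi_c$. Place $C$ at the leaves of a balanced binary tree, and identify each node $\nu$ with its set of leaves. Let $\gamma:=1/(10\lceil\log_2(2m)\rceil)$. Draw a Gaussian sketch $\Pi\in\mathbb R^{C\times r'}$ with $r'=O(\gamma^{-2}\lambda)$. With $z_{c,0}:=1$, store
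$$\Psi_{\nu,s}:=\sum_{c\in\nu}z_{c,s}\,\psi_c\Pi_{c,*}\in\mathbb R^{d\times r'}\qquad(0\le s\le r).$$
Summing up the tree takes $\widetilde O(md)$ time.

For each $i$, $\nu$ and $s$, apply Fact 3.2 to the span of $(\Omega_{i,c}\mathbf 1_{c\in\nu})_c$ and $(\Omega_{i,c}z_{c,s}\mathbf 1_{c\in\nu})_c$. We obtain, simultaneously for all $\zeta\in\mathbb R^r$,
$$\|a_i\Psi_{\nu,0}\|_2^2\approx_\gamma\sum_{c\in\nu}\Omega_{i,c}^2,\qquad\sum_{s=1}^r\|a_i\Psi_{\nu,s}-\zeta_sa_i\Psi_{\nu,0}\|_2^2\approx_\gamma\sum_{c\in\nu}\Omega_{i,c}^2\|z_c-\zeta\|_2^2. \tag{8}$$
Each left side takes $\widetilde O(\mathrm{nnz}(a_i))$ time to evaluate.

Let $\zeta_i$ minimize the second estimate at the root, and let $\widetilde\mu_i$ be the minimum. Finding them requires $r$ one-dimensional least squares problems. Put $\mu_i:=\sum_c\Omega_{i,c}^2\|z_c-\zeta_i\|_2^2$. Eqs. (7) and (8) give $\mu_i\le2\widetilde\mu_i$ and $\sum_i\widetilde\mu_i\le12m$. Jensen's inequality gives $\Delta_i\|\overline z_i-\zeta_i\|_2^2\le\mu_i$.

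Define $\pi'_{i,c}:=\Omega_{i,c}^2\|z_c-\zeta_i\|_2^2/\mu_i$, or $\pi'_i:=\pi_i$ if $\mu_i=0$. By Eq. (7),
$$\Omega_{i,c}^2\mathrm{Res}_{i,c}\le\pi_{i,c}+8\Omega_{i,c}^2\big(\|z_c-\zeta_i\|_2^2+\|\zeta_i-\overline z_i\|_2^2\big)\le(1+16\widetilde\mu_i)(\pi_{i,c}+\pi'_{i,c}). \tag{9}$$

**Drawing the edges.** To draw a neighbor of $i$, choose one of the two estimates in Eq. (8) by a fair coin, with $\zeta=\zeta_i$. Use only the first if $\widetilde\mu_i=0$. Walk down from the root, choosing each child with probability proportional to its estimate.

Each branching probability is at least $1-2\gamma$ times its value under the exact masses. So leaf $c$ is reached with probability $p_{i,c}\ge\frac14(\pi_{i,c}+\pi'_{i,c})$. Drawing $c$ and computing $p_{i,c}$ and $\Omega_{i,c}$ exactly takes $\widetilde O(\mathrm{nnz}(a_i))$ time.

Draw $n_i:=\lceil4(1+16\widetilde\mu_i)/\beta\rceil$ independent neighbors of $i$. Give each sampled edge the weight $\alpha=\Omega_{i,c}^2/(n_ip_{i,c})$. The resulting form $\widetilde{\mathcal E}$ has expectation $\mathcal E$, and Eq. (9) gives $\alpha\,\mathrm{Res}_{i,c}\le\beta$. By Fact 3.1, $\widetilde{\mathcal E}\approx_\eta\mathcal E$, and the bound on each edge follows.

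The number of edges is $\sum_in_i=O((n+m)/\beta)=O(n/\beta)$. Since $\mathrm{nnz}(a_i)\le d$, the sampling time is
$$\widetilde O\Big(\sum_in_i\,\mathrm{nnz}(a_i)\Big)=\widetilde O\big((\mathrm{nnz}(A)+md)/\beta\big). \qquad ∎$$

**Lemma B.2 (Formal version of Lemma 7.3).** *Within the time bound of Lemma B.1, with high probability, one can compute a graph Laplacian $L$ on $[n]$ with $O(n/\beta)$ edges such that $L\approx_{O(\eta)}\Lambda_2(A)$.*

*Proof.* We apply clique sampling [KS16] to the multigraph of Lemma B.1. Let $\alpha(c)$ be the total weight at a core vertex $c$. For each edge $e=(i,c)$, independently choose an edge $e'=(i',c)$ with probability $\alpha_{e'}/\alpha(c)$. Add the edge $\{i,i'\}$ to $L$ with weight $\alpha_e\alpha_{e'}/(\alpha_e+\alpha_{e'})$, discarding loops. With prefix sums, each choice takes logarithmic time.

An unordered pair $\{e,e'\}$ at $c$ receives expected weight $\alpha_e\alpha_{e'}/\alpha(c)$. By the pairwise formula for a weighted variance, $\mathbb E[h^\top Lh]=\min_y\widetilde{\mathcal E}(h,y)$. Moreover, for every $y$,
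$$\frac{\alpha_e\alpha_{e'}}{\alpha_e+\alpha_{e'}}(h_i-h_{i'})^2\le\alpha_e(h_i-y_c)^2+\alpha_{e'}(h_{i'}-y_c)^2\le4\beta\,\widetilde{\mathcal E}(h,y),$$
where the first step is Cauchy–Schwarz, and the second is Lemma B.1. Minimizing over $y$ shows that each sampled term is at most $4\beta\,\mathbb E L$. Fact 3.1 now gives
$$h^\top Lh\approx_\eta\min_y\widetilde{\mathcal E}(h,y)\approx_\eta\min_y\mathcal E(h,y).$$
Part 1 of Lemma 7.2 completes the proof. ∎
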